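# Limits of Bias-Eliminated Stereo PnP: In Gennery's Lens Family, √n-Consistency Holds Exactly for Rational Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the √n-consistency of bias-eliminated perspective-n-point (PnP) estimation extends beyond the pinhole camera. We consider a parallel stereo rig whose lenses map the incidence angle $\vartheta$ to the image radius $\tan(L\vartheta)/L$, where $L\in(0,1]$ is known and $L=1$ is the pinhole. The keyframe images carry Gaussian noise of known variance, the current-frame features are exact, and the $n$ scene points are drawn from an unknown continuous density. We prove that a √n-consistent pose estimator exists if and only if $L$ is rational. Rotation and lateral translation can always be estimated at this rate, so the loss falls entirely on the forward translation. For irrational $L$, we further show that: 1) the rate $n^{-1/2+o(1)}$ is attainable if the distance from $qL$ to the integers is at least $\exp(-e^{o(q)})$; 2) no polynomial rate is attainable if that distance is below $\exp(-e^{Mq^4})$ infinitely often for every $M$, provided the viewing rays avoid an explicit algebraic degeneracy. Lenses of the second kind lie arbitrarily close to the pinhole.

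## I. Introduction

Stereo visual odometry recovers the metric motion of a camera from features seen in a stereo keyframe (KF) and tracked into the current frame (CF). Each feature brings an unknown depth with it. Adding features therefore adds unknowns, and the bias caused by image noise need not average out.

Zeng et al. [1] address this with a bias-eliminated PnP estimator for pinhole cameras. Their √n-consistency theorem treats the triangulation error as centered, with a covariance obtained by first-order propagation. They note that this approximation deteriorates at larger noise. They suggest simulation-extrapolation (SIMEX) as a remedy and leave its validity open.

One might expect a sufficiently careful correction to restore the rate $1/\sqrt n$ for any calibrated camera. The pose has six parameters, the projection is analytic, and the noise law is known. We show that this expectation is false within a standard lens family, that of Gennery [2], which runs from the pinhole ($L=1$) through the stereographic fisheye ($L=1/2$).

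For the model of Section III, this paper makes three contributions.

- **The exact range of √n-consistency.** A √n-consistent pose estimator exists if and only if $L$ is rational (Theorems 1 and 2). For irrational $L$, every estimator of the forward translation misses this rate on a generic set of poses and scenes. This includes every version of SIMEX. The other five degrees of freedom retain the rate.
- **The size of the loss.** For almost every $L$, the loss is at most a factor $n^{o(1)}$ (Theorem 1). For an explicit dense set of $L$, and poses that satisfy a nondegeneracy condition, no rate $n^{-\gamma}$ with $\gamma>0$ is attainable (Theorem 3). The transition occurs when rational approximations to $L$ become doubly exponentially accurate.
- **A sharp exponent near the pinhole.** Suppose $1-L\asymp n^{-\gamma}$ with $0<\gamma<1/2$. Under the same nondegeneracy condition, the local minimax error is $n^{-\gamma+o(1)}$ (Corollary 1). Knowing the lens exactly gives the same exponent as ignoring it.

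**Notations:** The $j$-th entry of $v$ is $[v]_j$, and $[v]_{1:2}$ collects the first two. We write $z^h=[z^\top,1]^\top$ and $u\wedge v=[u]_1[v]_2-[u]_2[v]_1$. A superscript $o$ marks a true value. The distance from $t$ to $\mathbb Z$ is $\langle t\rangle$. For a polynomial $P$, $\|P\|$ is the sum of the absolute values of its coefficients. Constants $C$ may change from line to line and never depend on $n$.

## II. Related work

The bias of stereo triangulation, and its effect on odometry, has been reduced by series expansion and by better uncertainty models [3], [4]. Consistent estimators based on moment correction are known for two-view geometry [5], [6] and for PnP [1], [7]. These results concern pinhole cameras. Our estimators use the same principle, in the form of Stefanski's unbiased estimation of functions of a normal mean [8], which also underlies SIMEX [9].

For radially symmetric lenses, the azimuth of an image point is undistorted. This gives Tsai's radial alignment constraint [10] and the radial multifocal tensors [11]. Such constraints are known to miss translation along the optical axis, and our estimator of the other five parameters is an instance of them. What is new here is that an exactly known lens can fail to supply the missing parameter at the rate $1/\sqrt n$.

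In errors-in-variables regression, Butucea and Taupin [12] give sufficient conditions for the parametric rate and ask whether it is always attainable. Their model differs from ours. Exact and approximate moment conditions free of incidental parameters are studied in [13], [14]. That zero information obstructs the parametric rate is classical [15], as is the use of polynomial duality in lower bounds [16]. The closest analytic work is by Coman and Poletsky [17], who bound polynomials by their values on the curve $(e^t,e^{\alpha t})$ in terms of Diophantine properties of $\alpha$. We need a different inequality, on a thin tube around a curve with two logarithmic singularities, and we prove it in Lemma 4. We know of no earlier lower bound of the present kind for a calibrated camera.

## III. Problem overview

For $p\in\mathbb R^3$ with $[p]_3>0$, put $\rho=\|[p]_{1:2}\|$ and $\vartheta=\arctan(\rho/[p]_3)$. The projection is

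$$h_L(p)=\frac{\tan(L\vartheta)}{L}\,\frac{[p]_{1:2}}{\rho},\qquad 0<L\le1. \tag{1}$$

This is the basic lens law of [2], without additional distortion terms. It is real-analytic, including on the optical axis.

The two KF cameras have parallel axes and centers $0$ and $t_0=[b,0,0]^\top$, with $b>0$. The CF has pose $\xi=(R,c)$, where $R\in SO(3)$ is its orientation and $c=[c_1,c_2,c_3]^\top$ is its center. We call $c_3$ the *forward translation*. A feature with normalized CF coordinates $z$ and depth $s$ lies at $p=c+sd$, where $d=Rz^h$. As in [1], we observe $z$ exactly, together with

$$w=(y,x)=\big(h_L(p),\,h_L(p-t_0)\big)+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_4). \tag{2}$$

The constants $L$, $b$ and $\sigma>0$ are known.

The $n$ pairs $(z,s)$ and the $n$ noises are all independent. Each pair has density $g$ on a known box $B=Z\times I$, where $Z$ is a closed rectangle and $I\subset(0,\infty)$ is a compact interval. The unknown $g$ belongs to the set $\mathcal G$ of continuous, strictly positive probability densities on $B$, equipped with the supremum norm. The pose belongs to a nonempty bounded open set $\Theta$. We assume $[p]_3>0$ for all poses in its closure and all $(z,s)\in B$.

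**Definition 1.** An estimator *attains the rate* $t_n$ if its error is $O_p(t_n)$ at every fixed $(\xi,g)\in\Theta\times\mathcal G$. It is *√n-consistent* if it attains $n^{-1/2}$.

No uniformity is required in this definition. Our lower bounds remain valid if $\sigma$ is unknown or independent noise is added to $z$.

Along a viewing ray, put $p_1(s)=c+sd$ and $p_2(s)=p_1(s)-t_0$. Define polynomials in $s$ by

$$A_j=[p_j]_1^2+[p_j]_2^2,\qquad N_j=A_j+[p_j]_3^2,\qquad Q=A_1N_1A_2N_2 .$$

**Definition 2.** A ray is *regular* if $N_1N_2$ has four distinct complex zeros, none of which is a zero of $A_1A_2$. A pose is *clear* if its ray is regular for every $z\in Z$.

Regularity is the nonvanishing of a polynomial in $(c,d)$, namely a discriminant times a resultant. It holds when $d=e_3$, $c_1\ne b/2$ and $[c]_{1:2}\notin\{(0,0),(b,0)\}$. Hence, for almost every pose, almost every ray is regular. Clear poses form an open set, and a pose is clear whenever $Z$ is a small enough rectangle around a regular ray.

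For irrational $L$, define

$$\beta_j(L)=\limsup_{q\to\infty}\;q^{-j}\log\log\frac1{\langle qL\rangle}.$$

The table summarizes the results for $c_3$. The last row assumes that $\Theta$ contains a clear pose.

| Lens | Example | Rate for $c_3$ |
|---|---|---|
| $L$ rational | $1$, $1/2$ | $n^{-1/2}$ |
| $L$ irrational, $\beta_1(L)=0$ | $1/\sqrt2$ | $n^{-1/2+o(1)}$, but not $n^{-1/2}$ |
| $L$ irrational, $\beta_4(L)=\infty$ | $\sum_j 1/q_j$, with $q_1=2$, $q_{j+1}=2^{2^{q_j^5}}$ | consistent, but no polynomial rate |

The second class has full Lebesgue measure. The third is a dense $G_\delta$ subset of $(0,1]$.

## IV. Estimator design

### A. Triangulation and moment estimation

For a polynomial $P(w,z)$, define

$$\bar{\mathbb E}P=\mathbb E\,P(w^o,z),\qquad \hat{\mathbb E}P=\frac1n\sum_{i=1}^n\mathbb E_{\epsilon'}P(w_i+\mathrm i\epsilon',z_i),$$

where $w^o=w-\epsilon$ and $\epsilon'$ is an independent copy of $\epsilon$. Every nonconstant monomial in $\epsilon+\mathrm i\epsilon'$ has mean zero, so $\hat{\mathbb E}P$ is unbiased for $\bar{\mathbb E}P$ [8].

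Let $\Delta_k$ be the supremum of $|\hat{\mathbb E}P-\bar{\mathbb E}P|$ over $\deg P\le k$ and $\|P\|\le1$. A corrected monomial has second moment at most $\mathbb E(C+\|\epsilon\|+\|\epsilon'\|)^{2k}\le(Ck)^k$. There are at most $(k+1)^6$ monomials, and hence

$$\mathbb E\,\Delta_k\le (Ck)^{k/2}n^{-1/2}\qquad(k\ge1). \tag{3}$$

**Lemma 1.** *There are a constant $\kappa>0$, depending only on the known quantities, and an estimator $\tilde\xi$ with error $o_p(\varrho_n)$, where $\varrho_n=\exp(-\kappa\log n/\log\log n)$.*

*Proof:* Let $e_y$ and $e_x$ be the unit bearings obtained by inverting (1). They are real-analytic functions on $\mathbb R^2$. Define the homogeneous triangulation

$$\Pi(w)=\big(b[e_x]_3\,e_y,\ [e_y]_1[e_x]_3-[e_y]_3[e_x]_1\big)\in\mathbb R^4 .$$

Substitution shows that $\Pi(w^o)$ is a positive multiple of $(p,1)$. Consider the following quadratic form in a $3\times4$ matrix $Y$:

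$$\mathbb E\,\|z^h\times Y\Pi(w^o)\|^2. \tag{4}$$

Write $Y(p,1)=Y_0+sY_1z^h$. If (4) vanishes, then $z^h\times Y_0=0$ and $z^h\times Y_1z^h=0$ throughout $Z$. This forces $Y_0=0$ and makes $Y_1$ a multiple of the identity. The null space of (4) is therefore spanned by $R^\top[I_3,-c]$.

We recover the pose by taking the lowest eigenvector, scaling its left block to determinant one, and projecting that block onto $SO(3)$. This map is smooth near the true matrix of (4).

The entries of that matrix are expectations of functions that are polynomial in $z$ and analytic in $w^o$, and $w^o$ lies in a known cube. Truncated Chebyshev expansions approximate these functions within $Ce^{-k/C}$ by polynomials of degree at most $k$ and norm at most $C^k$. Apply $\hat{\mathbb E}$ to these polynomials with $k=\lfloor\log n/(2\log\log n)\rfloor$. By (3), the stochastic error is $O_p(n^{-1/4+o(1)})$. The claim follows for small $\kappa$. ∎

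For $L=1$ we may instead use $\Pi(w)=(by^h,[y]_1-[x]_1)$, which needs no approximation. We call the resulting closed-form estimator the *pinhole estimator*.

### B. Bias-eliminated refinement

Let $r(\xi;w,z)$ be a vector of at most three real polynomials in all their arguments, possibly depending on $n$. We refine $\tilde\xi$ by solving

$$\hat\xi\in\mathop{\rm arg\,min}_{\|\xi-\tilde\xi\|\le\varrho_n}\hat{\mathbb E}\|r(\xi)\|^2 . \tag{5}$$

Poses are regarded as points of $\mathbb R^{12}$, and we write $\|r\|_2^2=\bar{\mathbb E}\|r\|^2$.

**Lemma 2.** *Suppose the entries of $r$ have degree at most $k$ and norm at most $\Lambda$, where $\Lambda\ge2^k$ and $\log\Lambda=o(\log n/\log\log n)$. Suppose also that*

$$\|r(\xi^o)\|_2\le\Lambda/\sqrt n,\qquad \|\partial_vr(\xi^o)\|_2\ge\|v\|/\Lambda$$

*for every tangent vector $v$ at $\xi^o$. Then $\hat\xi-\xi^o=O_p(\Lambda^Ck^{Ck}/\sqrt n)$. If $r$ does not involve $c_3$, the same statement holds with $(R,c_1,c_2)$ in place of $\xi$.*

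*Proof:* With probability tending to one, $\xi^o$ is feasible in (5). Then $\delta=\|\hat\xi-\xi^o\|\le2\varrho_n$. The first two derivatives of $r$ in $\xi$ have norm at most $\Lambda^C$, and $\Lambda^C\varrho_n\to0$. Taylor's formula gives

$$\|r(\hat\xi)\|_2\ge \delta/(2\Lambda)-\Lambda/\sqrt n .$$

The function $(\hat{\mathbb E}-\bar{\mathbb E})\|r(\xi)\|^2$ has Lipschitz constant at most $\Lambda^C\Delta_{2k}$. Minimality of $\hat\xi$ therefore gives

$$\|r(\hat\xi)\|_2^2\le\Lambda^2/n+\Lambda^C\Delta_{2k}\,\delta .$$

Together these imply $\delta\le\Lambda^C(n^{-1/2}+\Delta_{2k})$, and (3) completes the proof. ∎

### C. Attainable rates

**Theorem 1.** *In the model of Section III, the following rates are attainable.*

1. *For every $L$, the rate $n^{-1/2}$ for $(R,c_1,c_2)$ and the rate $\varrho_n$ for $c_3$.*
2. *For rational $L$, the rate $n^{-1/2}$ for the whole pose.*
3. *For irrational $L$ with $\beta_1(L)=0$, the rate $n^{-1/2+o(1)}$ for the whole pose. If $L$ is not a Liouville number, the error is $O_p\big(n^{-1/2}\exp(C\sqrt{\log n}\,\log\log n)\big)$.*

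*Proof:* **Five parameters.** Take the radial residual

$$r_0=(t_0\wedge x)(y\wedge d)-(y\wedge x)(c\wedge d),$$

which does not involve $c_3$. Noise-free data satisfy $(t_0\wedge x)y=(y\wedge x)[p]_{1:2}$. Thus $r_0=(y\wedge x)\big((p-c)\wedge d\big)$, where $p$ is the true point and $(c,d)$ comes from the trial pose. This vanishes at $\xi^o$. The factor $y\wedge x$ is a positive multiple of $[p]_2$, so it is nonzero almost surely.

Under a velocity $\dot c$ and an angular velocity $\omega$, the derivative of the second factor is

$$-\dot c\wedge d+s\big([\omega]_3\|d\|^2-[d]_3\,\omega^\top d\big).$$

If this vanishes on $B$, both coefficients in $s$ vanish for all $d\in\mathbb R^3$, by homogeneity. That forces $[\dot c]_{1:2}=0$ and $\omega=0$. Lemma 2 applies with constant $k$ and $\Lambda$. Together with Lemma 1, this proves part 1.

**A relation between the two angles.** We next construct a real, odd trigonometric polynomial

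$$W(\alpha,\vartheta)=\sum_{|j|,|l|\le k}W_{jl}\,e^{2\mathrm i(j\alpha+l\vartheta)}$$

such that, for large $n$ and $0\le\vartheta\le\pi/2$,

$$|W(L\vartheta,\vartheta)|\le C/n,\qquad |(\partial_2W)(L\vartheta,\vartheta)|\ge C^{-k},\qquad \sum|W_{jl}|\le e^{C(k+S)}. \tag{6}$$

Here $k+S=o(\log n/\log\log n)$, and $\partial_2$ acts on the second argument.

For $L=a/q$, take $W=\sin(2q\alpha-2a\vartheta)$, $k=q$ and $S=0$.

For irrational $L$, put $S_m=-\sum_{l=1}^m\log|\sin\pi lL|$. If $\beta_1(L)=0$, then $S_m\le e^{o(m)}$. We can then choose $m\le\sqrt{\log n}$ with $S_m\le\sqrt{\log n}$ and $m/\log\log n\to\infty$. If $L$ is not Liouville, then $S_m=O(m\log m)$, and we choose $m=\lfloor\sqrt{\log n}\rfloor$ instead.

Set $S=S_m$, $N=\lceil\log n\rceil$ and $k=\lceil N/m\rceil+2m+1$. Define

$$G(t)=\Big(\frac{\sin(t/m)}{t/m}\Big)^{2N},\qquad J(u)=\sin(2u)\prod_{0<|l|\le m}\frac{\sin^2(u+\pi lL)}{\sin^2(\pi lL)},$$

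$$W(\alpha,\vartheta)=\sum_{l\in\mathbb Z}G(\vartheta+\pi l)\,J\big(\alpha-L(\vartheta+\pi l)\big).$$

The function $W$ is odd and is $\pi$-periodic in each argument. We have $J(u)=\sum_{|j|\le2m+1}J_je^{2\mathrm iju}$ with $\sum|J_j|\le e^{4S}$, and

$$W_{jl}=\frac{J_j}{\pi}\int_{\mathbb R}G(t)e^{-2\mathrm i(jL+l)t}\,dt .$$

This coefficient has modulus at most $m|J_j|$. It vanishes when $|jL+l|>N/m$, because $G$ has bandwidth $2N/m$. This gives the degree bound and the last inequality in (6).

Now put $\alpha=L\vartheta$. The terms with $0<|l|\le m$ contribute nothing to $W$ or $\partial_2W$, since $J$ has a double zero at $-\pi lL$. For $|t|\ge\pi m$ we have $G(t)+|G'(t)|\le CNm^2\pi^{-2N}t^{-2}$. The terms with $|l|>m$ therefore contribute $n^{o(1)}\pi^{-2N}=O(1/n)$. The term $l=0$ contributes $0$ to $W$ and $-2LG(\vartheta)$ to $\partial_2W$. Since $G(\vartheta)\ge e^{-CN/m^2}\ge C^{-k}$ and $C^{-k}=n^{-o(1)}$, (6) follows.

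**The forward translation.** Let $\ell=c\times d$ be the normal of the epipolar plane, and put

$$\zeta_0=1+\mathrm iL\|y\|,\qquad \zeta=[\ell]_{1:2}^\top y+\mathrm i[\ell]_3\|y\| .$$

Define

$$r_1=\|y\|\sum_{j,l}W_{jl}\,\zeta_0^{k+j}\bar\zeta_0^{k-j}\zeta^{k-l}\bar\zeta^{k+l}=\|y\|\,|\zeta_0\zeta|^{2k}\,W(\arg\zeta_0,-\arg\zeta).$$

Regard $\|y\|$ as a formal variable. Changing its sign conjugates $\zeta_0$ and $\zeta$, and this negates the sum because $W$ is odd. Thus $r_1$ is even in $\|y\|$, so it is a real polynomial in $(\xi,y,z)$. Its degree is $O(k)$ and its norm is at most $e^{C(k+S)}$. Define $r_2$ in the same way, with $(x,c-t_0)$ in place of $(y,c)$.

For noise-free data with incidence angle $\vartheta$, and for any trial pose,

$$\arg\zeta_0=L\vartheta,\qquad \operatorname{Im}(\zeta e^{\mathrm i\vartheta})=\|y\|\,\ell^\top p/\|p\| .$$

At the true pose $\ell^\top p=0$, so $-\arg\zeta\equiv\vartheta\pmod\pi$ unless $\zeta=0$. Hence $|r_1(\xi^o)|\le C^k/n$, and the same bound holds for $r_2$.

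Next, $\partial_{c_3}\ell=e_3\times d$ and $(e_3\times d)^\top p=-[\ell]_3$. At the true pose this gives

$$|\partial_{c_3}\arg\zeta|=\frac{\|y\|\,|[\ell]_3|}{\|p\|\,|\zeta|}.$$

If $[c]_{1:2}\ne0$, then $\|y\|$ and $|[\ell]_3|=|c\wedge d|$ are bounded below on a fixed event of positive probability. So is $|\zeta|$. The first two bounds in (6) then give $\|\partial_{c_3}r_1\|_2\ge C^{-k}$. If $[c]_{1:2}=0$, the same argument applies to $r_2$.

Split a tangent vector as $v=(v',v_3)$, where $v_3$ is its $c_3$ component. We have shown that

$$\|\partial_vr_0\|_2\ge\|v'\|/C,\qquad \|\partial_v(r_1,r_2)\|_2\ge C^{-k}|v_3|-e^{C(k+S)}\|v'\| .$$

Lemma 2 therefore applies to $r=(r_0,r_1,r_2)$, with degree $O(k)$ and $\Lambda=e^{C(k+S)}$. The error is $O_p\big(n^{-1/2}e^{C(k\log(2k)+S)}\big)$, which proves parts 2 and 3. ∎

## V. Lower bounds

Let $\xi_\tau=(R,c+\tau e_3)$, and let $v_\tau(z,s)\in\mathbb R^4$ be the noise-free value of (2) at this pose. Write $\varphi$ for the noise density and $f_{\xi,g}$ for the density of one observation $(w,z)$. For $u\in C(B)$, put

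$$\mathcal Ku(w,z)=\int_Iu(z,s)\,\varphi\big(w-v_0(z,s)\big)\,ds,$$

so that $f_{\xi,g}=\mathcal Kg$. For a test function $\chi(w,z)$, put

$$F_z(v)=\int\chi(w,z)\varphi(w-v)\,dw. \tag{7}$$

Then $\int\chi\,\mathcal Ku=\int_Bu\,F_z(v_0)$. We will show that a change in $c_3$ can be imitated by a change in $g$.

### A. Two-point bounds and continuation of a ray

The first lemma combines the two-point method with the usual Baire category argument.

**Lemma 3.** *Let $\mathcal O\subset\Theta\times\mathcal G$ be open and let $t_n>0$. Suppose that every nonempty open subset of $\mathcal O$ contains, for infinitely many $n$, two configurations with the following properties: their values of $c_3$ differ by more than $2t_n$, and their $n$-sample laws are within total variation $1/4$. Then every estimator $\hat c_3$ satisfies*

$$\limsup_n\mathbb P(|\hat c_3-c_3|>t_n)\ge1/3$$

*on a dense $G_\delta$ subset of $\mathcal O$.*

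*Proof:* For each such pair, the two error probabilities sum to at least $3/4$, so one exceeds $1/3$. The law depends continuously on $(\xi,g)$ in total variation, so the error probability is lower semicontinuous. Thus, for each $n_0$, the set where it exceeds $1/3$ for some $n\ge n_0$ is open and dense in $\mathcal O$. The space $\mathcal O$ is completely metrizable, and Baire's theorem applies. ∎

Now fix a regular ray and let the depth $s$ be complex. Put $\Omega=\{s:Q(s)\ne0\}$. Choose a closed disc $D$ centered at a real point, with $D\cap\mathbb R\subset I$, whose concentric double lies in $\Omega$. The physical radii and angles extend to this double and satisfy

$$\rho_j^2=A_j,\qquad e^{2\mathrm i\vartheta_j}=\frac{[p_j]_3+\mathrm i\rho_j}{[p_j]_3-\mathrm i\rho_j}. \tag{8}$$

They continue analytically along every path in $\Omega$. Two branches of $(\rho_j,\vartheta_j)$ differ only by a simultaneous sign change and the addition of a multiple of $\pi$ to $\vartheta_j$.

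Let $s_j$ be a zero of $N_j$. The numerator and denominator in (8) have product $N_j$, and they do not both vanish at $s_j$. By regularity, $\rho_1$, $\rho_2$ and $\vartheta_{3-j}$ are holomorphic near $s_j$, while

$$\vartheta_j=\pm\frac1{2\mathrm i}\log(s-s_j)+\text{a holomorphic function}. \tag{9}$$

Travel from $D$ to a small circle around $s_j$, wind $\nu_j$ times in the appropriate direction, and return along the same path. This adds $\pi\nu_j$ to $\vartheta_j$ and restores the other three functions. Hence, for all nonnegative integers $\nu_1,\nu_2$, there is a loop with the effect

$$(\rho_1,\rho_2,\vartheta_1,\vartheta_2)\mapsto(\rho_1,\rho_2,\vartheta_1+\pi\nu_1,\vartheta_2+\pi\nu_2). \tag{10}$$

### B. Irrational lenses

**Theorem 2.** *Let $L$ be irrational. For every estimator $\hat c_3$, there is a dense $G_\delta$ subset of $\Theta\times\mathcal G$ on which*

$$\limsup_n\mathbb P\big(\sqrt n\,|\hat c_3-c_3|>M\big)\ge1/3\qquad\text{for every }M.$$

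*Together with Theorem 1, this shows that a √n-consistent pose estimator exists if and only if $L$ is rational.*

*Proof:* Fix any $g$ and a pose for which almost every ray is regular. Such configurations are dense. Let $f=f_{\xi,g}$, and let $\mathcal S=\partial_\tau f_{\xi_\tau,g}|_{\tau=0}/f$ be the score for $c_3$. Since $v_\tau$ and its derivative are bounded,

$$f\ge C^{-1}\varphi(w)e^{-C\|w\|},\qquad |\partial_\tau f_{\xi_\tau,g}|\le C\varphi(w)e^{C\|w\|}. \tag{11}$$

We claim that $\mathcal S$ lies in the closure of $\{\mathcal Ku/f:u\in C(B)\}$ in $L^2(f)$.

Let $\chi\in L^2(f)$ be orthogonal to this subspace. By (11) and Cauchy–Schwarz, $\int|\chi|\varphi(w)e^{t\|w\|}\,dw\,dz<\infty$ for every $t$. Hence $F_z$ is entire on $\mathbb C^4$ for almost every $z$. Orthogonality gives $F_z(v_0(z,s))=0$ for almost every $z$ and all $s\in I$.

Fix such a $z$ with a regular ray. The map $v_0$ continues meromorphically along the loops (10), and the identity $F_z(v_0)=0$ persists away from its isolated poles. Thus, for $s\in D\cap\mathbb R$,

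$$F_z\Big(\frac{\tan(L\vartheta_1+\pi L\nu_1)}{L\rho_1}[p_1]_{1:2},\ \frac{\tan(L\vartheta_2+\pi L\nu_2)}{L\rho_2}[p_2]_{1:2}\Big)=0$$

whenever the tangents are finite. Since $L$ is irrational, the pairs $(L\nu_1,L\nu_2)$ are dense modulo one. It follows that

$$F_z\big(\lambda_1[p_1(s)]_{1:2},\ \lambda_2[p_2(s)]_{1:2}\big)=0\qquad\text{for all real }\lambda_1,\lambda_2 .$$

By analyticity, this extends to all $s\in I$.

A forward translation changes the image radii but not the vectors $[p_j]_{1:2}$. Therefore $F_z(v_\tau)=0$ for all small $\tau$, and

$$\int\chi\,\mathcal S f=\int_Bg\,\partial_\tau F_z(v_\tau)\big|_{\tau=0}=0 .$$

This proves the claim.

Given $\varepsilon>0$, choose $u$ with $\|\mathcal S+\mathcal Ku/f\|_{L^2(f)}\le\varepsilon$. Replacing $u$ by $u-(\int u)g$ subtracts the mean of this function, so we may assume $\int u=0$. For small $\tau$, the configuration $(\xi_\tau,g+\tau u)$ is admissible. The bounds (11) also hold along this path. By dominated convergence, its chi-squared divergence from $f$ is at most $(\varepsilon^2+o(1))\tau^2$.

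Take $\tau=3M/\sqrt n$. The $n$-sample chi-squared divergence is then at most $e^{9M^2\varepsilon^2}-1+o(1)$. For small $\varepsilon$, the total variation is eventually below $1/4$. Apply Lemma 3 with $t_n=M/\sqrt n$, and intersect over integers $M\ge1$. ∎

### C. Nearly rational lenses

When $qL$ is very close to an integer, the loops (10) produce copies of the image curve that lie very close to the original. The next lemma uses these copies to control a polynomial on a tube around the curve.

We use two standard facts [18].

- *Two-constants theorem.* Suppose a holomorphic function is bounded by $H$ on a domain, and by $\varepsilon\le H$ on a boundary set of harmonic measure at least $\omega$ at a point. Then it is bounded by $\varepsilon^\omega H^{1-\omega}$ at that point.
- *Extended maximum principle.* For a subharmonic function that is bounded above, finitely many boundary points may be ignored in the maximum principle.

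**Lemma 4.** *Fix a clear pose, an integer $m\ge1$ and $L_*>0$. There are constants $C,\eta_0>0$ with the following property. Let $L\in[L_*,1]$, and let $a/q$ be a reduced fraction with $0<\eta=|qL-a|\le\eta_0$. Then every polynomial $P$ on $\mathbb R^4$ of degree at most $k$, where $k\ge1$, satisfies*

$$|P(v_\tau(z,s))|\le e^{Cq^4k}\Big(\int_I|P(v_0(z,s'))|\,ds'+\eta^m\|P\|\Big)$$

*for all $(z,s)\in B$ and all complex $\tau$ with $|\tau|\le\eta$.*

*Proof:* Constants in this proof do not depend on $L,q,\eta,k$ or $P$. The zeros $s_j$ vary continuously with $z$. The discs, paths and contours below can therefore be chosen, with the same constants, for all rays near a given regular ray. Since $Z$ is compact, it suffices to treat one ray.

Let $\varepsilon$ denote the integral in the statement, and put $L_0=a/q$. For small $\eta_0$ we have $0<L_0\le1$. With $\alpha_j=L_0\vartheta_j(s)+\psi_j$, define

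$$\Phi(s,\psi)=(\cos\alpha_1\cos\alpha_2)^k\,P\Big(\frac{\tan\alpha_1}{L\rho_1}[p_1]_{1:2},\ \frac{\tan\alpha_2}{L\rho_2}[p_2]_{1:2}\Big).$$

This function is entire in $\psi\in\mathbb C^2$, and $|\Phi|$ is $\pi$-periodic in each $\psi_j$. Let

$$\Psi=\big\{\psi:\operatorname{dist}(\psi_j,\tfrac\pi q\mathbb Z)\le K\eta,\ j=1,2\big\},\qquad M=\max_{D\times\Psi}|\Phi| .$$

Here $K$ is a large constant, chosen to meet the requirements in Steps 2–4. We then choose $\eta_0\le1/(2K)$.

**Step 1: a bound on all branches.** The set $\Psi$ is invariant under $\psi_j\mapsto-\psi_j$ and $\psi_j\mapsto\psi_j+\pi L_0$. By the description of the branches after (8), the function

$$V(s)=|Q(s)|^{k/2}\max_{\psi\in\Psi}|\Phi(s,\psi)|$$

is single-valued on $\Omega$. Its logarithm is subharmonic, being a continuous maximum of subharmonic functions. We may assume $V\not\equiv0$.

From (8), $e^{|\operatorname{Im}\vartheta_j|}\le2\|p_j\|/|N_j|^{1/2}$. Also $|\rho_j|\le\|p_j\|$. Hence, for $\psi\in\Psi$,

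$$|\Phi|\le C^k\|P\|\prod_j\Big(\frac{e^{|\operatorname{Im}\alpha_j|}\|p_j\|}{|\rho_j|}\Big)^k\le C^k\|P\|\,\frac{(1+|s|)^{4k}}{|Q|^{k/2}} .$$

Let $s_0$ be the center of $D$. Outside $D$, the function $\log V-4k\log|s-s_0|$ is subharmonic on $\Omega$ and bounded above. The extended maximum principle gives

$$|\Phi(s,\psi)|\le C^k(1+|s|)^{4k}|Q(s)|^{-k/2}M \tag{12}$$

for all $s\in\Omega$, all $\psi\in\Psi$ and all branches.

**Step 2: propagation of smallness.** Put $U(s)=\Phi(s,(L-L_0)\vartheta(s))$, where $\vartheta=(\vartheta_1,\vartheta_2)$. This function continues along every path in $\Omega$. It obeys (12) wherever $|\vartheta_1|,|\vartheta_2|\le Kq$.

For $\nu\in\{0,\dots,qm-1\}^2$, let $U_\nu$ be its continuation to $D$ along the loop (10). We claim that

$$\max_D|U_\nu|\le C^k\varepsilon^{\omega}M^{1-\omega},\qquad \omega=1/(Cq^4). \tag{13}$$

On $D\cap\mathbb R$ we have $|U|\le|P(v_0)|$, and Cauchy's estimate gives $|U'|\le C^kM$. Hence $\max_{D\cap\mathbb R}|U|^2\le C^kM\varepsilon$. The two-constants theorem carries this bound along any fixed chain of discs in $\Omega$, at the cost of a fixed factor in the exponent of $\varepsilon$. Only the two windings need separate treatment.

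Near $s_j$, write $s=s_j+\delta_0e^{\mathrm i\lambda}$ with a small fixed $\delta_0$. Consider the half-disc

$$|\lambda|\le T,\qquad \operatorname{Im}\lambda\ge0,\qquad T=8\pi qm .$$

By (9), both angles there have modulus at most $Cqm$, which is at most $Kq$ for large $K$. The zero of $Q$ at $s_j$ is simple, so $|Q|\ge e^{-\operatorname{Im}\lambda}/C$. Thus (12) bounds the holomorphic function $e^{\mathrm ik\lambda/2}U$ by $C^kM$ on the half-disc.

The Poisson kernel of the half-disc at a real boundary point $t$ is

$$\frac{\operatorname{Im}\lambda}{\pi}\Big(\frac1{|\lambda-t|^2}-\frac{T^2}{|T^2-t\lambda|^2}\Big).$$

For $|t|\le1$ and $|\lambda|\le T/2$, this is at least $\operatorname{Im}\lambda/(\pi T^2)$. Smallness on $[-1,1]$ therefore passes to the discs $|\lambda-\mathrm i\pm2\pi\nu_j|\le1/2$, at the cost of a factor $1/(\pi T^2)$ in the exponent. On these discs $|e^{\mathrm ik\lambda/2}|\ge C^{-k}$.

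The loop consists of two windings and a bounded number of fixed chains. This proves (13).

**Step 3: interpolation between nearby copies.** Fix $s\in D$ and $\mu\in\{0,\dots,q-1\}^2$. For $l\in\{0,\dots,m-1\}^2$, periodicity gives

$$|U_{\mu+ql}(s)|=|\Phi(s,\pi L_0\mu+u_l)|,\qquad u_l=(L-L_0)\big(\vartheta(s)+\pi\mu+\pi ql\big).$$

The points $u_l$ form an $m\times m$ grid of spacing $\pi\eta$ inside the polydisc $|[u]_1|,|[u]_2|\le K\eta$.

The function $u\mapsto\Phi(s,\pi L_0\mu+u)$ is bounded by $C^k\|P\|$ on the unit polydisc. On the small polydisc, it therefore differs from its Taylor polynomial of total degree $m-1$ by at most $C^k\eta^m\|P\|$. By Lagrange interpolation, this Taylor polynomial is bounded on the small polydisc by $C$ times its maximum on the grid.

Since $a$ and $q$ are coprime, the vectors $\pi L_0\mu$ exhaust $(\frac\pi q\mathbb Z)^2$ modulo $\pi$. Combining these facts with (13) gives

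$$M\le C^k\big(\varepsilon^\omega M^{1-\omega}+\eta^m\|P\|\big).$$

One of the two terms on the right accounts for at least half of $M$. In either case,

$$M\le e^{Cq^4k}\big(\varepsilon+\eta^m\|P\|\big). \tag{14}$$

**Step 4: the translated curve.** Let $\Gamma\subset\Omega$ be the boundary of a thin rectangle around $I$. For small $\eta_0$, the map $v_\tau$ is holomorphic on the closed rectangle.

On $\Gamma$, put $\vartheta_j^\tau=\arctan\big(\rho_j/([p_j]_3+\tau)\big)$. These angles are close to a compact subinterval of $(-\pi/2,\pi/2)$, so $|\cos L\vartheta_j^\tau|\ge1/C$. Moreover, $|L\vartheta_j^\tau-L_0\vartheta_j^0|\le K\eta$ for large $K$. Since

$$P(v_\tau)=\frac{\Phi(s,L\vartheta^\tau-L_0\vartheta^0)}{(\cos L\vartheta_1^\tau\cos L\vartheta_2^\tau)^k},$$

(12) gives $|P(v_\tau)|\le C^kM$ on $\Gamma$. The maximum principle extends this to $I$, and (14) completes the proof. ∎

We now use duality to turn Lemma 4 into two nearly indistinguishable configurations.

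**Lemma 5.** *Fix a clear pose $\xi$, a density $g\in\mathcal G$, an integer $m\ge1$ and $L_*>0$. There are constants $C,K_1,\eta_1>0$ with the following property. Let $L\in[L_*,1]$, let $a/q$ be reduced, and suppose that $\eta=|qL-a|$ satisfies*

$$0<\eta\le\eta_1,\qquad \log\log(1/\eta)\ge K_1q^4 .$$

*Then, for $\tau=\eta^{1+1/m}$, there is $g'\in\mathcal G$ such that*

$$\|g'-g\|_\infty\le C\eta^{1/(2m)},\qquad \|f_{\xi,g'}-f_{\xi_\tau,g}\|_1\le\eta^m .$$

*Proof:* Let $|\chi|\le1$. The function $F_z$ in (7) is entire, and $|F_z(v)|\le\exp(\|\operatorname{Im}v\|^2/(2\sigma^2))$. Let $P$ be its Taylor polynomial at $0$ of degree

$$k=\big\lceil4m\log(1/\eta)/\log\log(1/\eta)\big\rceil .$$

Cauchy's estimates on the polydisc of radius $2$ give $\|P\|\le C$. On the polydisc of radius $\sqrt k$, they show that on any fixed bounded set

$$|F_z-P|\le(C/\sqrt k)^k\le\eta^m$$

for small $\eta$. For large $K_1$, the factor $e^{Cq^4k}$ in Lemma 4 is at most $\eta^{-1/(4m)}$. Hence, for complex $|\tau'|\le\eta$,

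$$|F_z(v_{\tau'})|\le C\eta^{-1/(4m)}\Big(\int_I|F_z(v_0)|\,ds+\eta^m\Big).$$

By the Schwarz lemma in $\tau'$, the difference $|F_z(v_\tau)-F_z(v_0)|$ is at most $2\tau/\eta=2\eta^{1/m}$ times this bound. Integrating against $g$ gives, for small $\eta$,

$$\int\chi\,(f_{\xi_\tau,g}-f_{\xi,g})\le\eta^{1/(2m)}\int_B|F_z(v_0)|+\frac{\eta^m}4. \tag{15}$$

The first term on the right is the supremum of $\int\chi\,\mathcal Ku$ over continuous $u$ with $\|u\|_\infty\le\eta^{1/(2m)}$. Since (15) holds for every $|\chi|\le1$, the Hahn–Banach theorem in $L^1$ provides such a $u$ with

$$\|\mathcal Ku-(f_{\xi_\tau,g}-f_{\xi,g})\|_1\le\eta^m/2 .$$

Integration shows that $|\int_Bu|\le\eta^m/2$. The function $g'=g+u-(\int_Bu)g$ has integral one, is positive for small $\eta$, and satisfies both bounds. ∎

**Theorem 3.** *Let $L$ be irrational with $\beta_4(L)=\infty$, and suppose that the set $\Theta_0\subset\Theta$ of clear poses is nonempty. For every estimator $\hat c_3$, there is a dense $G_\delta$ subset of $\Theta_0\times\mathcal G$ on which*

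$$\limsup_n\mathbb P\big(|\hat c_3-c_3|>n^{-\gamma}\big)\ge1/3\qquad\text{for every }\gamma>0 .$$

*Proof:* There is a sequence of fractions $a/q$ along which $q^{-4}\log\log(1/\eta)\to\infty$. Reducing a fraction increases neither $q$ nor $\eta$, so we may take the fractions to be reduced.

Fix $\gamma>0$, an integer $m>2/\gamma$ and $(\xi,g)\in\Theta_0\times\mathcal G$. Along the sequence, Lemma 5 gives configurations $(\xi,g')$ and $(\xi_\tau,g)$ that both tend to $(\xi,g)$.

For $n=\lfloor\eta^{-m}/2\rfloor$, their $n$-sample laws are within total variation $n\eta^m/2\le1/4$. Their forward translations differ by $\tau\ge\eta^2\ge(4n)^{-2/m}$, which eventually exceeds $2n^{-\gamma}$. Apply Lemma 3, and intersect over $\gamma=1,1/2,1/3,\dots$ ∎

### D. Lenses close to the pinhole

Lemma 5 does not require $L$ to be irrational. The following consequence therefore also applies to calibrations stored with finitely many digits.

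**Corollary 1.** *Let $0<\gamma<1/2$ and $1-L_n\asymp n^{-\gamma}$. Fix a clear pose $\xi$, a density $g\in\mathcal G$ and a sufficiently small neighborhood $\mathcal O$ of $(\xi,g)$.*

1. *The pinhole estimator, which ignores the lens, has error $O_p(n^{-\gamma})$ uniformly on $\mathcal O$.*
2. *For every $\gamma'>\gamma$ and all large $n$, every estimator that knows $L_n$ satisfies $\sup_{\mathcal O}\mathbb P(|\hat c_3-c_3|>n^{-\gamma'})>1/3$.*

*Proof:* On the scene, $h_{L_n}-h_1=O(n^{-\gamma})$. The matrix used by the pinhole estimator therefore has bias $O(n^{-\gamma})$ and stochastic error $O_p(n^{-1/2})$. The spectral gap of (4) is continuous in $(\xi,g)$, which gives part 1.

For part 2, apply Lemma 5 with $a=q=1$ and $\eta=1-L_n$. Choose $m$ so that $\gamma m>1$ and $\gamma(1+1/m)<\gamma'$. The $n$-sample total variation tends to zero, while $\tau n^{\gamma'}\to\infty$. The two-point argument in Lemma 3 gives the claim. ∎

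## VI. Conclusion

In this paper, we determined which lenses in the family (1) admit √n-consistent stereo PnP. For rational $L$, the image coordinates satisfy polynomial constraints whose bias can be removed exactly. For irrational $L$, any entire constraint that holds on a regular ray also holds after a forward translation. No estimator then attains the parametric rate for that translation at all poses and scenes, although the other five pose parameters retain it. The loss is subpolynomial for almost every lens, but at clear poses it can exclude every polynomial rate.

We have not classified the lenses with $\beta_1(L)>0$ and $\beta_4(L)<\infty$ beyond Theorems 1 and 2. The results are asymptotic at a fixed noise level, and we have not evaluated the constants. In particular, we do not claim that the loss is visible with sub-pixel noise and the feature counts used in [1].
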